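# Error-Free Detection and Isolation of Link Failures in LTI Networks Driven by Rough Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which link failures in a directed network of $N$ LTI systems can be detected and isolated with probability one when every node receives an unmeasured Gaussian input of finite smoothness. The agents and input filters are square with nonsingular high-frequency gains, the model is known, and some outputs are recorded without error. For generic link weights, we classify single-link failures completely in terms of minimum-cost disjoint paths. Rough inputs can hide the derivative jumps caused by a failure. They can also reveal the tail of the failed link, on which the orders of those jumps do not depend. In a strongly connected network of minimum in-degree $\delta$, if one suitably placed continuous input is sufficiently rougher than the rest, then $\delta+1$ sensors isolate every link. No choice of smoothness allows fewer than $\delta-1$. With equally smooth inputs, a $\delta$-regular network needs at least $(1-1/\delta)N$ sensors. The smallest isolating sensor set can be approximated within $3+\ln N$ for equally smooth inputs, but in general not within $2^{\log^{1-\varepsilon}N}$ unless P = NP.

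## I. Introduction

Fault Detection and Isolation (FDI) in a large network must usually rely on a few measured nodes. Rahimian and Preciado [1] proposed to read link failures from jumps in the output derivatives. For identical agents of relative degree $r$, a failure whose head is $d$ hops from a sensor appears in the derivative of order $r(d+1)$. Their method acts instantly and needs no knowledge of the exogenous inputs, but it assumes that these are many times differentiable. Moreover, the order of the jump depends only on the head of the link, so even the links of a star cannot be isolated this way. This suggests a question: *if the inputs have limited smoothness, varying from node to node, which failures can be detected and isolated without error, by any method?*

The closest graph characterization is that of Zhang et al. [2], who give conditions for generic detectability and isolability, together with greedy sensor placement. They compare responses from a common initial state, with inputs absent or known. The discernibility theory surveyed and extended by Fattore and Valcher [3] likewise compares unforced trajectories. Disjoint-path conditions are known for isolating additive faults by residuals that are decoupled from the disturbances [4]. As additive faults, however, two links with a common head act through the same channel. Dhal et al. [5] test for link failures under measurement noise and study asymptotically perfect detection. Random excitation has also been used to expose replay attacks [6].

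This paper answers the question for Gaussian inputs with rational spectra, square agents with nonsingular high-frequency gains, exact sensors and generic weights. Our main result, Theorem 2, gives a necessary and sufficient graph condition for two link failures to be distinguishable without error. It shows that unmeasured inputs can expose the tail of a link. We use it to bound the number of sensors and the complexity of placing them.

Several of our tools are classical. Gaussian laws are either equivalent or singular [7], [8]. The role of high-frequency behavior in this dichotomy goes back to [9], [10], and fully observed Gaussian diffusions are treated in [11]. Theorem 1 adapts these ideas to a partially observed system that switches. Our whitening matrix is a normalized form of the interactor [12], and Lemma 2(a) is a block version of the path formula for the generic structure at infinity [13], [14].

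Section II sets up the model. Section III classifies the failures, and Section IV treats sensor placement. Examples follow in Section V and conclusions in Section VI. The proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

We write $\partial$ for the time derivative in the sense of distributions. For probability laws, $\sim$ denotes equivalence (the same null sets) and $\perp$ denotes mutual singularity. A statement holds for *generic* weights if it holds outside a proper algebraic set of weights.

### A. Rational Matrices at Infinity

Limits of rational matrices are taken as $s\to\infty$. The order $\operatorname{ord}Y$ is the least relative degree of an entry of $Y$. Thus $Y$ is proper if $\operatorname{ord}Y\ge0$ and strictly proper if $\operatorname{ord}Y\ge1$. The polynomial part of $Y$ is $[Y]_+$. We put $\langle Y\rangle=\{Y\xi:\xi\text{ a proper column}\}$ and write $\langle Y,Y'\rangle$ for $\langle[Y\ Y']\rangle$.

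Let $X$ be strictly proper with full row rank, and let $\operatorname{vol}X$ be the least order of a maximal minor. Define

$$\mathcal P(X)=\{\text{polynomial rows }q: qX\text{ is strictly proper}\},\qquad Q_X(q)=\|\lim s\,qX\|^2,$$

and put $\Psi(X)=(\mathcal P(X),Q_X)$. A square rational matrix $\Xi$ *whitens* $X$ if $\Xi X$ is proper and its limit has orthonormal rows.

**Lemma 1 (Whitening).** *Let $X,X'$ be strictly proper, of full row rank, with equally many rows. Then $X$ has a whitener, and every whitener $\Xi$ satisfies $\langle X\rangle=\langle\Xi^{-1}\rangle$. Moreover:*

*(a) $\mathcal P(X)=\mathcal P(X')$ if and only if $\langle X\rangle=\langle X'\rangle$.*

*(b) $\Psi(X)=\Psi(X')$ if and only if $\Xi$ also whitens $X'$.*

*(c) An inclusion $\langle X\rangle\subseteq\langle X'\rangle$ is an equality if and only if $\operatorname{vol}X=\operatorname{vol}X'$.*

### B. Network Dynamic Model

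Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N$ nodes, at least one link, and no self-loops. The link $(j,i)$ has tail $j$, head $i$ and weight $g_{ij}$. We use the dynamics of [1], with agents that need not be identical:

$$\dot x_v=A_vx_v+B_v\Big(\sum_jg_{vj}\Gamma y_j+w_v\Big),\qquad y_v=C_vx_v .$$

The following assumptions are in force throughout.

1. Each agent has $o$ inputs and $o$ outputs, and $\Gamma$ is nonsingular. With $H_v=C_v(sI-A_v)^{-1}B_v$, the matrix $s^{r_v}H_v$ has a nonsingular limit for some integer $r_v\ge1$.
2. The input $w_v$ is the output of a rational filter $\Phi_v$ driven by $\partial\beta_v$, where the $\beta_v$ are independent standard $o$-dimensional Brownian motions. The matrix $s^{m_v}\Phi_v$ has a nonsingular limit for some integer $m_v\ge0$.
3. The joint state $x(0)$ of all agents and filters is a nondegenerate Gaussian vector independent of $\beta$.

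We call $m_v$ the *smoothness* of $w_v$. If $m_v=0$, the input contains white noise. Otherwise it has exactly $m_v-1$ continuous derivatives. Replacing $B_v$ by $B_v\Gamma$ and $w_v$ by $\Gamma^{-1}w_v$, we may take $\Gamma=I$.

### C. Detection, Isolation, and Sensor Location Problems

The designer knows the model and records the outputs $y_S$ of a nonempty set $S\subseteq\mathcal V$ on $[0,t_1]$. At a time $t_f\in(0,t_1)$, the weights of the links in a set $F\subseteq\mathcal E$ become zero. Let $\mathbb P_F$ be the law of the record, and write $\mathbb P_e$ when $F=\{e\}$.

Two hypotheses can be distinguished with zero probability of error exactly when their laws are singular. We therefore call $F$ *detectable* if $\mathbb P_F\perp\mathbb P_\varnothing$. A sensor set is *detecting* if, for generic weights, every link is detectable. It is *isolating* if, for generic weights, $\mathbb P_\varnothing$ and the laws $\mathbb P_e$, $e\in\mathcal E$, are pairwise singular.

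## III. Failure Detection and Isolation

### A. The Signature of a Failure

Put $H=\operatorname{diag}(H_v)$, $\Phi=\operatorname{diag}(\Phi_v)$ and $G=[g_{ij}]\otimes I_o$. Let $\Delta_F$ be the part of $G$ carried by the links in $F$, and define

$$L_F=(H^{-1}-G+\Delta_F)^{-1},\qquad T_F=L_F\Phi .$$

Let $X_F$ consist of the sensor rows of $T_F$. The subscript is dropped when $F=\varnothing$. Rows indexed by the sensor outputs are padded with zeros when needed, so that $qX_F=qT_F$.

**Definition 1 (Signature).** Put $J_Fq=q+[qL]_+\Delta_F$ and

$$\mathcal R_F=\{(q,J_Fq):q\in\mathcal P(X),\ J_Fq\text{ vanishes outside }S\}.$$

The *signature* of $F$ is $(\Psi(X_F),\mathcal R_F)$.

**Theorem 1 (Completeness of the Signature).** *For any weights and any $F,F'\subseteq\mathcal E$, we have $\mathbb P_F\sim\mathbb P_{F'}$ if the signatures agree, and $\mathbb P_F\perp\mathbb P_{F'}$ otherwise. Furthermore, one procedure, which is not told $t_f$, almost surely raises no alarm when $F=\varnothing$ and almost surely returns $t_f$ and the signature of $F$ when $F$ is detectable.*

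**Remark 1.** Each part of the signature is visible on a single sample path. The space $\mathcal P(X_F)$ lists the signals $q(\partial)y$ that are continuous after the failure, and $Q_{X_F}$ gives their rates of quadratic variation. The relation $\mathcal R_F$ lists the identities between their left and right limits at $t_f$. The signature does not involve $t_1$. Hence whatever can be decided without error in finite time can be decided arbitrarily soon after the failure.

### B. Classification of Single-Link Failures

The *length* of a path is the sum of $r_v$ over its nodes, and a single node counts as a path. For identical agents, a path with $d$ links has length $r(d+1)$. A *linking* is a family of $|S|$ node-disjoint paths, one ending at each sensor. Its *cost* is its total length plus the sum of $m_v$ over its starting nodes.

For $U\subseteq\mathcal V$, let $c(U)$ be the least cost of a linking after $m_v$ is replaced by zero for all $v\in U$. Define

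$$\alpha(i)=c(\varnothing)-c(\{i\}),\qquad \gamma(j)=\min\{m_v+\text{length}(P): v\in\mathcal V,\ P\text{ a path from }v\text{ to }j\}.$$

Note that $0\le\alpha(i)\le m_i$ and $\gamma(j)\ge1$. Informally, $\alpha(i)$ counts how many derivatives of a signal injected at $i$, beginning with the zeroth, the sensors can see through the noise. The number $\gamma(j)$ is the smoothness of $y_j$.

**Definition 2 (Types of Links).** A link $(j,i)$ is

- *masked* if $\alpha(i)=0$;
- *resolved* if $\alpha(i)\ge1$ and either $j\in S$ or $\gamma(j)\le\alpha(i)$;
- *anonymous* otherwise.

**Theorem 2 (Classification of Link Failures).** *For generic weights, the following hold.*

*(a) A link is detectable if and only if it is not masked.*

*(b) Distinct links $e=(j,i)$ and $e'=(j',i')$ satisfy $\mathbb P_e\sim\mathbb P_{e'}$ if and only if both are masked, or both are anonymous and*

$$c(\{i\})=c(\{i'\})=c(\{i,i'\}).\tag{1}$$

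*In every other case, $\mathbb P_e\perp\mathbb P_{e'}$.*

**Remark 2.** The classification takes $O(N^2)$ minimum-cost flow computations. An anonymous link reveals at most its head. A resolved link can be distinguished from every other link, including those with the same head.

**Remark 3.** For identical agents and $m_v\equiv m$, a link with head $i$ is detectable exactly when $r\operatorname{dist}(i,S)<m$. This is the sufficient condition of [1, Corollary 1] with $z=m+r-1$ derivatives. In this setting it is therefore also necessary, whatever test is used.

## IV. Efficient Sensor Placement

### A. Equally Smooth Inputs

**Theorem 3 (Equal Smoothness).** *Let $m_v\equiv m\ge1$. Then $S$ is isolating if and only if*

*(i) every node has at most one in-neighbor outside $S$, and*

*(ii) every head has a path to $S$ whose length, not counting its last node, is less than $m$.*

*An isolating set within a factor $3+\ln N$ of the smallest can be found in polynomial time. If all in-degrees and out-degrees equal $\delta$, every isolating set has at least $(1-1/\delta)N$ nodes.*

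### B. One Rough Input

A single input that is rougher than the others can remove the dependence on $N$.

**Theorem 4 (Sensors and the Minimum In-Degree).** *Let $\delta$ be the minimum in-degree of $\mathcal G$, and put $\rho=\sum_vr_v$.*

*(a) For every choice of the $m_v$, an isolating set has at least $\delta-1$ nodes.*

*Suppose now that $\mathcal G$ is strongly connected, and that a node $u$ satisfies $m_u\ge1$ and $m_v\ge m_u+2\rho$ for all $v\ne u$.*

*(b) The set $S$ consisting of $u$ and its in-neighbors is isolating. For this $S$ and generic weights, every $F\subseteq\mathcal E$ with $\mathcal G-F$ strongly connected satisfies $\mathbb P_F\perp\mathbb P_{F'}$ for all $F'\ne F$.*

*(c) If $u$ has in-degree at least three and $\mathcal G$ stays strongly connected after any one node is deleted, then all but one of the in-neighbors of $u$ form an isolating set.*

**Remark 4.** When $u$ has in-degree $\delta$, part (b) uses $\delta+1$ sensors and part (c) attains the lower bound in (a). Only the gap in smoothness matters here, so every input may be as smooth as [1] requires.

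### C. Limits on Performance Guarantees

The logarithmic guarantee of Theorem 3 does not extend to arbitrary prescribed smoothness.

**Theorem 5 (Inapproximability).** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds a detecting set within a factor $2^{\log^{1-\varepsilon}N}$ of the smallest. The same holds for isolating sets. Both statements hold even for acyclic networks of single integrators with all $m_v\le3$.*

## V. Examples and Discussions

In these examples the agents are single integrators and $\Phi_v=s^{-m_v}$.

**Example 1 (Star Networks).** Let every leaf feed the center, which is the only sensor. Give the leaves smoothness $m$ and the center smoothness $m'$. Then $\alpha=\min(m',m+1)$ at the center and $\gamma=m+1$ at each leaf. The links are masked if $m'=0$, anonymous if $1\le m'\le m$, and resolved if $m'>m$.

For $m=0$ and $m'=1$, the derivative of the sensor output has quadratic variation rate $1+\sum_jg_j^2$, where $g_j$ is the weight of the link from leaf $j$. When that link fails, the rate falls by $g_j^2$, which generically identifies the leaf.

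**Example 2 (Torus Networks).** Consider an $n\times n$ torus, $n\ge3$, with separately weighted links in both directions. With equally smooth inputs, isolation needs at least $3n^2/4$ sensors. With one rough input as in Theorem 4, the minimum is exactly three.

**Example 3 (Cooperating Sensors).** Take the links $(u,p),(u,p'),(j,i),(i,p)$, with $m_u=0$ and smoothness $3$ elsewhere. With either $p$ or $p'$ as the only sensor, $\alpha(i)=0$. With both, $\alpha(i)=2$, because $p'$ serves to cancel the noise from $u$. Thus the number of detectable links is not submodular in $S$. The proof of Theorem 5 exploits this kind of cancellation.

## VI. Conclusions

Under the assumptions of Section II and for generic weights, error-free diagnosis of a link is governed by how well the sensors see its head and how rough the signal at its tail is. Unequal input smoothness can reduce the number of sensors from a fixed fraction of the network to about its minimum in-degree.

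These results concern exact, continuous records, and the tests may use derivatives of high order. We have not studied error rates under sampling or measurement noise. Constrained weights, such as those of Laplacian dynamics, are also not covered by Theorem 2.

## Appendix: Proofs for the Main Results

We repeatedly use the resolvent identities

$$L-L_F=L\Delta_FL_F=L_F\Delta_FL.\tag{2}$$

### A. Proof of Lemma 1: Whitening

Let $X$ have $k$ rows. The proper rational functions form a discrete valuation ring, so $\langle X\rangle$ is a free module of rank $k$. Take a basis as the columns of $\Xi^{-1}$. Then $\Xi X$ is proper with a proper right inverse, so its limit has full row rank. A constant row transformation makes the rows of this limit orthonormal.

Conversely, for any whitener, $\Xi X$ has a proper right inverse. Hence $\langle X\rangle=\langle\Xi^{-1}\rangle$ and $\operatorname{vol}X=-\operatorname{ord}\det\Xi$.

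Let $X^\vee$ be the set of rational rows $\eta$ with $\eta X$ strictly proper. Then

$$X^\vee=\{s^{-1}a\Xi:a\text{ a proper row}\}=\mathcal P(X)+\{\text{strictly proper rows}\}.$$

A column $\xi$ lies in $\langle X\rangle$ exactly when $\eta\xi$ is strictly proper for all $\eta\in X^\vee$. So $\mathcal P(X)$, $X^\vee$ and $\langle X\rangle$ determine one another, which proves (a).

The form $\|\lim s\eta X\|^2$ on $X^\vee$ depends only on $[\eta]_+$, and it equals $\|\lim a\|^2$ at $\eta=s^{-1}a\Xi$. Thus $X'$ has the same set and form precisely when $\Xi$ whitens $X'$. This proves (b).

For (c), let $\Xi'$ whiten $X'$. The inclusion says that $\Xi'\Xi^{-1}$ is proper. Its inverse is proper exactly when its determinant has order zero. ∎

### B. Proof of Theorem 1: Completeness of the Signature

After the failure, the agents and filters obey $dx=\mathcal A_Fx\,dt+\mathcal B\,d\beta$ and $y=\mathcal Cx$. Before it, the state matrix is $\mathcal A$. If $\mathcal B'$ is the input matrix of the agents, then

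$$\mathcal A-\mathcal A_F=\mathcal B'\Delta_F\mathcal C,\qquad L=\mathcal C(sI-\mathcal A)^{-1}\mathcal B'.$$

The vector $x(t_f)$ is nondegenerate Gaussian, and $\mathcal C$ has full row rank.

For a polynomial row $q=\sum_kq_ks^k$, put $\kappa_F(q)=\sum_kq_k\mathcal C\mathcal A_F^k$. Expanding at infinity gives

$$qT_F=[qT_F]_++\kappa_F(q)(sI-\mathcal A_F)^{-1}\mathcal B.\tag{3}$$

Differentiating the state equation gives, on $(t_f,t_1)$,

$$q(\partial)y=\kappa_F(q)x+[qT_F]_+(\partial)\,\partial\beta.\tag{4}$$

The same holds on $(0,t_f)$ without the subscript $F$. By (3), $Q_{X_F}(q)=\|\kappa_F(q)\mathcal B\|^2$.

*Step 1: the meaning of $\mathcal R_F$.* We claim that

$$\mathcal R_F=\{(q,q')\in\mathcal P(X)\times\mathcal P(X_F):\kappa(q)=\kappa_F(q')\}.\tag{5}$$

The identity $\mathcal A^k=\mathcal A_F^k+\sum_{a+b=k-1}\mathcal A^a\mathcal B'\Delta_F\mathcal C\mathcal A_F^b$ gives $\kappa(q)=\kappa_F(J_Fq)$. By (2),

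$$(J_Fq)T_F=qT-(qL-[qL]_+)\Delta_FT_F,$$

which is strictly proper for $q\in\mathcal P(X)$. This proves one inclusion. If $(q,q')$ belongs to the right side of (5), then (3) gives $(q'-J_Fq)T_F=0$. Since $T_F$ is nonsingular, $q'=J_Fq$.

*Step 2: different signatures give singular laws.* If $q\in\mathcal P(X_F)$, then by (4) the signal $q(\partial)y$ is continuous on $(t_f,t_1)$. Its quadratic variation along dyadic partitions is almost surely $(t_1-t_f)Q_{X_F}(q)$.

If $q\notin\mathcal P(X_F)$, let $[qT_F]_+$ have degree $d$ and leading coefficient $p\ne0$. A $(d+1)$-fold primitive of $q(\partial)y$ is $p\beta$ plus a $C^1$ function. So $q(\partial)y$ is almost surely not continuous.

For $(q,q')\in\mathcal P(X)\times\mathcal P(X_F)$, we have

$$q(\partial)y(t_f-)-q'(\partial)y(t_f+)=(\kappa(q)-\kappa_F(q'))\,x(t_f).$$

By (5), this vanishes if $(q,q')\in\mathcal R_F$ and is almost surely nonzero otherwise. One of these three tests separates any two different signatures.

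*Step 3: equal signatures give equivalent laws.* The kernel of $Q_{X_F}$ consists of the $q\in\mathcal P(X_F)$ with $sq\in\mathcal P(X_F)$. Choose a $Q_{X_F}$-orthonormal basis $q^1,\dots,q^n$ of a complement of this kernel, in a way that depends only on $\Psi(X_F)$. Let $K$ have rows $\kappa_F(q^a)$, and set

$$W=K\mathcal B,\qquad\tilde{\mathcal A}_F=\mathcal A_F-\mathcal BW^{T}K\mathcal A_F .$$

Then $WW^T=I$ and $K\tilde{\mathcal A}_F=0$. For $q$ in the kernel, $\kappa_F(q)\tilde{\mathcal A}_F=\kappa_F(sq)$.

Replace $\mathcal A$ by $\tilde{\mathcal A}$ before $t_f$, and $\mathcal A_F$ by $\tilde{\mathcal A}_F$ afterwards. The drift changes by $\mathcal B$ times a linear function of the Gaussian state, so Novikov's condition holds on short subintervals. By Girsanov's theorem [15, Sec. 3.5], the new law is equivalent to the old one. It suffices to compare the modified systems.

Let $z_F(t)$ be the linear functional $q\mapsto\kappa_F(q)x(t)$ on $\mathcal P(X_F)$. It determines $y_S(t)$, because $\mathcal P(X_F)$ contains the constant rows. After $t_f$,

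$$dz_F(q)=z_F(sq)\,dt\quad(q\text{ in the kernel}),\qquad dz_F(q^a)=d(W\beta)_a .$$

Here $W\beta$ is a standard Brownian motion. So the law of this evolution, given $z_F(t_f)$ and the past, depends only on $z_F(t_f)$ and $\Psi(X_F)$. The path $Z$ of $z_\varnothing$ on $[0,t_f]$ has the same law for every $F$. It remains to show that the signature determines the null sets of the conditional law of $z_F(t_f)$ given $Z$.

The subspace $\mathcal N=\bigcap_{q\in\mathcal P(X)}\ker\kappa(q)$ is invariant under $\tilde{\mathcal A}$. Realize $x(0)$ as a sum $\xi+\xi'$ of independent Gaussian vectors, with $\xi$ nondegenerate on $\mathcal N$. On $[0,t_f]$ we then have $x(t)=e^{t\tilde{\mathcal A}}\xi+x'(t)$, where $x'$ is independent of $\xi$ and determines $Z$. Given $Z$, the law of $x(t_f)$ is therefore equivalent to Lebesgue measure on the coset of $\mathcal N$ specified by $z_\varnothing(t_f)$.

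Consequently, the conditional law of $z_F(t_f)$ is equivalent to Lebesgue measure on the fiber over $z_\varnothing(t_f)$ of the subspace

$$\{(\kappa(\cdot)x,\ \kappa_F(\cdot)x):x\text{ a state}\}.$$

By (5), the annihilator of this subspace is $\{(q,-q'):(q,q')\in\mathcal R_F\}$. The signature thus determines the subspace, as required.

*Step 4: unknown failure time.* Let $\hat t$ be the supremum of the $t\le t_1$ such that $q(\partial)y$ is continuous on $(0,t)$ for all $q\in\mathcal P(X)$. Raise an alarm if $\hat t<t_1$. By (4), there is no alarm when $F=\varnothing$, and $\hat t\ge t_f$ always.

Representing the failure by the fault-replicant input of [1], we have on $(0,t_1)$

$$q(\partial)y=\kappa(q)x-\pi_q(\partial)(1_{t\ge t_f}\,y),\qquad\pi_q=[qL]_+\Delta_F .$$

Suppose that some $\pi_q$ is nonzero, with degree $d$ and leading coefficient $p$. Then a $d$-fold primitive of $q(\partial)y$ jumps by $-p\,\mathcal Cx(t_f)$, which is almost surely nonzero. Hence $\hat t=t_f$, and finitely many tests from Step 2, applied at $\hat t$, identify the signature.

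Suppose instead that all $\pi_q$ vanish. Then $\mathcal R_F=\mathcal R_\varnothing$. Let $\Xi$ whiten $X$, and let $L_S$ denote the sensor rows of $L$. By Lemma 1(a), $\Xi L_S\Delta_F$ is proper, so $\Xi(X-X_F)=\Xi L_S\Delta_FT_F\to0$. By Lemma 1(b), $F$ has the signature of $\varnothing$ and is not detectable. ∎

### C. Two Lemmas on Generic Weights

Let $\ell_i$ be block column $i$ of $L_S$. Let $T_j$ and $E_j$ be block row $j$ of $T$ and of the identity, and let $L_{ji}$ be the $(j,i)$ block of $L$.

**Lemma 2 (Generic Orders).** *For generic weights, the following hold in every spanning subgraph and for every sensor set.*

*(a) For integers $0\le\mu_v\le m_v$, we have $\operatorname{vol}[s^{-\mu_v}\ell_v]_{v\in\mathcal V}=o\,c_\mu$, where $c_\mu$ is the least cost of a linking with $\mu$ in place of $m$.*

*(b) If $\Xi$ whitens $X$, then $\alpha(i)=\max(0,-\operatorname{ord}\Xi\ell_i)$. Adding sensors does not decrease $\alpha(i)$.*

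*(c) $\operatorname{ord}(YT_j)=\operatorname{ord}Y+\gamma(j)$ for every rational matrix $Y$ with $o$ columns.*

*(d) $\langle X,\ell_i\rangle=\langle X,\ell_{i'}\rangle$ if and only if (1) holds.*

*Proof.* (a) Form the digraph on the scalar input and output channels with weight matrix $M=\left[\begin{smallmatrix}0&G\\H&0\end{smallmatrix}\right]$. Then $L$ is a block of $(I-M)^{-1}$, and $\det(I-M)$ has order zero. By Jacobi's formula, a maximal minor of $L_S$ is, up to sign, a complementary minor of $I-M$ divided by $\det(I-M)$. Each term of the complementary minor is a proper factor times the weight of a family of disjoint paths from the chosen inputs to the sensor outputs.

In $\mathcal G$, such a family is a flow that delivers $o$ units to each sensor and passes at most $o$ units through each node. Each passage through $v$ contributes order at least $r_v$, and each start at $v$ contributes $\mu_v$. Dividing the flow by $o$ and using the integrality of minimum-cost flows gives $\operatorname{vol}\ge o\,c_\mu$.

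Now give weight one to the links of an optimal linking and weight zero to all others. The minor of $L_S$ on its starting nodes is $\pm\prod\det H_v$, taken over the nodes of the linking. So equality holds for these weights. The coefficients of $L=\sum_k(HG)^kH$ at infinity are polynomials in the weights, so equality holds generically.

(b) We have $\langle X\rangle=\langle[s^{-m_v}\ell_v]_v\rangle$. Let $c_i$ be the least cost, without the charge $m_i$, of a linking with a path starting at $i$. Lowering $m_i$ to $k$ gives the optimal cost $\min(c(\varnothing),c_i+k)$. By (a) and Lemma 1(c), $\alpha(i)$ is therefore the least $k\ge0$ with $\langle s^{-k}\ell_i\rangle\subseteq\langle X\rangle$. This is the stated formula. The inclusion survives the deletion of rows, which gives monotonicity.

(c) The series for $L$ gives $\operatorname{ord}T_j\ge\gamma(j)$. Part (a) with $S=\{j\}$ gives $\operatorname{vol}T_j=o\,\gamma(j)$. Hence $s^{\gamma(j)}T_j$ has a limit of full row rank.

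(d) The two modules are equal exactly when each equals $\langle X,\ell_i,\ell_{i'}\rangle$. Apply (a) and Lemma 1(c). ∎

From now on, all link weights are nonzero and satisfy Lemma 2.

**Lemma 3 (Links That Leave $\Psi$ Unchanged).** *Let $e=(j,i)$ be a link of a spanning subgraph $\mathcal H$. Suppose that $\Psi$ of $\mathcal H$ is constant as the weight $g$ of $e$ ranges over an open interval. Then $\mathcal H$ and $\mathcal H-e$ have the same $\Psi$, and $\alpha(i)<\gamma(j)$ holds in both.*

*Proof.* Mark the quantities of $\mathcal H-e$ by the superscript $0$, and put $V_g=(I-gL^0_{ji})^{-1}$, which tends to $I$. By (2), the quantities of $\mathcal H$ are

$$X=X^0+g\,\ell^0_iV_gT^0_j,\qquad\ell_i=\ell_i^0V_g,\qquad T_j=V_gT_j^0 .$$

By Lemma 1(b), one matrix $\Xi$ whitens $X$ for all $g$ in the interval. Subtracting the first identity at two values of $g$ and using Lemma 2(c) gives $\operatorname{ord}\Xi\ell_i^0+\gamma^0(j)\ge0$. Hence

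$$\Xi X\to W_0+gW_1,\qquad W_0=\lim\Xi X^0,\quad W_1=\lim\Xi\ell_i^0T_j^0 .$$

The identity $(W_0+gW_1)(W_0+gW_1)^T=I$ holds on an interval. Its quadratic coefficient gives $W_1=0$. Thus $\Xi$ whitens $X^0$, and $\operatorname{ord}\Xi\ell_i^0+\gamma^0(j)>0$. Lemma 2(b),(c) now gives both inequalities. ∎

### D. Proof of Theorem 2: Classification of Link Failures

By Theorem 1, it suffices to compare signatures. Let $g,g'$ be the weights of $e,e'$, and let $\Xi$ whiten $X$.

*Step 1: masked and anonymous links.* We have $J_eq=q+g[q\ell_i]_+E_j$. Hence $\mathcal R_e=\mathcal R_\varnothing$ exactly when $\mathcal P([X\ \ell_i])=\mathcal P(X)$. By Lemmas 1(a) and 2(b), this means $\alpha(i)=0$. Also,

$$\mathcal R_e=\{(q,q):q\in\mathcal P([X\ \ell_i])\}\qquad\text{if }j\notin S.\tag{6}$$

By (2),

$$X-X_e=g\,\ell_i(I+gL_{ji})^{-1}T_j .\tag{7}$$

If $e$ is masked or anonymous, then $\alpha(i)<\gamma(j)$. So $\Xi(X-X_e)\to0$, and $\Psi(X_e)=\Psi(X)$. This proves (a). Together with (6) and Lemma 2(d), it proves (b) when neither link is resolved.

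It remains to separate a resolved link $e$ from every $e'\ne e$. Since $q=(qT_F)T_F^{-1}$, the rows in $\mathcal P(X_F)$ have degree less than $\max_v(m_v+r_v)$. Signatures are therefore defined by finitely many linear conditions with coefficients polynomial in the weights. So the weights for which two signatures agree form a semialgebraic set. Such a set either lies in a proper algebraic set or has nonempty interior. We may thus suppose, for a contradiction, that the signatures of $e$ and $e'$ agree on an open box of generic weights. Mark the quantities of $\mathcal G-\{e,e'\}$ by the superscript $0$.

*Step 2: the case $j\in S$.* Since $\alpha(i)\ge1$, some $(q,q')\in\mathcal R_e$ has $q'-q$ nonzero and supported at $j$. Hence $j'=j$. Then $q(g\ell_i-g'\ell_{i'})$ is strictly proper for all $q\in\mathcal P(X)$, so Lemma 1(a) gives

$$\langle g\ell_i-g'\ell_{i'}\rangle\subseteq\langle X\rangle,\qquad\text{whereas}\qquad\langle\ell_i\rangle\not\subseteq\langle X\rangle .$$

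By (2), $L_S=L_S^0+(g\ell_i+g'\ell_{i'})E_jL^0$. As $E_jL^0$ is a block row of $L_S^0$, we get $L_S=VL_S^0$ with $V\to I$. Multiplying by $V^{-1}$ gives

$$\langle g\ell^0_i-g'\ell^0_{i'}\rangle\subseteq\langle X^0\rangle,\qquad\langle\ell^0_i\rangle\not\subseteq\langle X^0\rangle .$$

The marked matrices do not depend on $g$. Subtracting the first relation at two values of $g$ contradicts the second.

*Step 3: the case $j\notin S$ and $\gamma(j)\le\alpha(i)$.* By Step 1, $e'$ is not masked. By Step 2 applied to $e'$, we have $j'\notin S$. On the box, $\Psi(X_{e'})=\Psi(X_e)$. The right side does not depend on $g$, and the left side does not depend on $g'$. Lemma 3, applied to $\mathcal G-e'$ and to $\mathcal G-e$, yields

$$\Psi(X_e)=\Psi(X_{e'})=\Psi(X^0),\qquad\alpha^0(i)<\gamma^0(j),\qquad\alpha^0(i')<\gamma^0(j').\tag{8}$$

By (6), $\langle X,\ell_i\rangle=\langle X,\ell_{i'}\rangle$. By (7) and (8), this becomes

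$$\langle X^0,\ell_i\rangle=\langle X^0,\ell_{i'}\rangle.\tag{9}$$

Let $\Xi^0$ whiten $X^0$, and put $a=\max(\alpha^0(i),\alpha^0(i'))$. By (2), for every node $v$,

$$\ell_v-\ell_v^0=g\,\ell_i^0L_{jv}+g'\ell_{i'}^0L_{j'v}.$$

So $\Xi^0(\ell_v-\ell_v^0)$ has order greater than $-a$. In particular, $\Xi^0\ell_i$ and $\Xi^0\ell_{i'}$ have order at least $-a$.

We claim that $\alpha^0(i)=\alpha^0(i')$. If $\alpha^0(i)>\alpha^0(i')$, then $a\ge1$ and $\Xi^0\ell_i$ has order exactly $-a$. But every element of $\Xi^0\langle X^0,\ell_{i'}\rangle$ then has order greater than $-a$, contradicting (9). The opposite inequality is excluded in the same way.

By (8), both $\gamma^0(j)$ and $\gamma^0(j')$ therefore exceed $a$. Finally, (2) gives

$$X-X^0=g\,\ell_iT_j^0+g'\ell_{i'}T_{j'}^0,\qquad T_j=T_j^0+gL_{ji}T_j^0+g'L_{ji'}T_{j'}^0 .$$

The first identity shows that $\Xi^0$ whitens $X$, so $\alpha(i)\le a$. The second shows that $\gamma(j)>a$. This contradicts $\gamma(j)\le\alpha(i)$. ∎

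### E. Proof of Theorem 3: Equal Smoothness

Let $\lambda(i)$ be the least length of a path from $i$ to $S$, not counting its last node. An optimal path meets $S$ only at its end. Hence

$$c(\varnothing)=\sum_{p\in S}(m+r_p),\qquad\alpha(i)=\max(0,m-\lambda(i)),\qquad\gamma(j)=m+r_j>\alpha(i).$$

By Theorem 2, condition (ii) says that no link is masked. Condition (i) is necessary because two unmasked links with unobserved tails and a common head are anonymous and satisfy (1).

Conversely, assume (i) and (ii). Distinct anonymous links then have distinct heads $i,i'$. If (1) holds, then $\lambda(i)=\lambda(i')$. Take optimal paths from $i$ and $i'$. Neither contains the start of the other, since $\lambda$ strictly decreases along them. If they met, their first common node along the path from $i$ would have two in-neighbors outside $S$. So they are disjoint, and

$$c(\{i,i'\})\le c(\varnothing)-2\alpha(i)<c(\{i\}),$$

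contradicting (1). Thus $S$ is isolating.

Condition (i) says that $S$ is a vertex cover of the graph that joins nodes with a common out-neighbor. A maximal matching approximates the smallest such cover within a factor $2$. Condition (ii) is a set cover problem on at most $N$ elements, which the greedy rule approximates within $1+\ln N$ [16]. The union of the two solutions has the claimed size.

In the regular case, $\delta(N-|S|)$ links have unobserved tails, and by (i) there are at most $N$ such links. ∎

### F. Proof of Theorem 4: Sensors and the Minimum In-Degree

For (a), let $v$ minimize $m_v$. Then $\alpha(v)\le m_v<\gamma(j)$ for all $j$. By Theorem 2, any two links into $v$ with unobserved tails have equivalent laws. So all but at most one of the in-neighbors of $v$ must be sensors.

For (b) and (c), we first note that each $i\ne u$ admits two disjoint paths from $\{u,i\}$ to $S$. In (b), take the trivial path at $u$, and a path from $i$ to $u$ with its last node removed. In (c), no single node separates $\{u,i\}$ from $S$, so Menger's theorem applies.

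Keep only the two sensors at which these paths end. Then $c(\varnothing)\ge2m_u+2\rho$ and $c(\{i\})\le m_u+\rho$. By the monotonicity in Lemma 2(b) and strong connectivity,

$$\alpha(i)\ge m_u+\rho\ge\gamma(j)\qquad\text{for all }i\ne u\text{ and all }j.\tag{10}$$

If only one sensor is kept, the cheapest path starts at $u$, so $\alpha(u)\ge m_u\ge1$. Thus no link is masked, and all links but at most one are resolved. By Theorem 2, $S$ is isolating.

For the second assertion of (b), suppose that the signatures of $F$ and $F'$ agree on an open box of generic weights. The rows of $q=[E_u(H^{-1}-G)]_+$ vanish outside $S$, and $qL-E_u$ is strictly proper. Since $m_u\ge1$, these rows lie in $\mathcal P(X)$. Also $J_Fq=q+E_u\Delta_F$ vanishes outside $S$, and likewise for $F'$. Hence $F$ and $F'$ contain the same links into $u$.

If $(j,i)\in F'\setminus F$, then $i\neq u$, and $\Psi(X_F)=\Psi(X_{F'})$ does not depend on the weight of this link. Lemma 3 gives $\alpha(i)<\gamma(j)$ in $\mathcal G-F$. This contradicts (10), whose proof applies to that strongly connected graph. So $F'\subseteq F$. Then $\mathcal G-F'$ is strongly connected too, and exchanging the roles gives $F=F'$. ∎

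### G. Proof of Theorem 5: Inapproximability

In Red-Blue Set Cover, one is given $n$ sets of red and blue elements. The task is to cover all blue elements by a subfamily containing as few red elements as possible. Unless P = NP, this cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$ for any fixed $\varepsilon\in(0,1)$, even if every set has one blue and two red elements [17]. Take such an instance, with every element in some set. Let $R$ be its set of red elements and $k\ge1$ its optimum, and put $M=2n+2$.

*Construction.* Create a root $u$, a sink $z$, and a node for each set. Create $M$ copies of each red element and $M|R|$ copies of each blue element. Give each blue copy two private parents. Each blue copy receives links from $u$ and from its parents. Each copy of an element feeds the sets containing that element, and each set feeds $z$.

For detection, put $\theta=0$, give the red copies smoothness $0$, and give all other nodes smoothness $3$. For isolation, put $\theta=1$, give $u$ smoothness $0$, give the red copies and the parents smoothness $1$, and give all other nodes smoothness $3$.

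*From covers to sensors.* Take an optimal cover. Let $S$ contain $u$, $z$, the chosen sets, and all copies of their red elements. Then $|S|\le2+n+Mk\le2Mk$.

With $z$ as the only sensor, $c(\varnothing)=\theta+3$. By monotonicity, $\alpha(z)\ge\theta+2$, and $\alpha(a)\ge\theta+1$ for every set $a$.

For a blue copy $b$, choose a set $a$ of the cover that it feeds. Keep as sensors only $u$, $a$ and the red copies feeding $a$. In any linking, $u$ and these red copies form trivial paths. The cheapest remaining path to $a$ costs $4$, or $2$ if starting at $b$ is free. So $\alpha(b)\ge2$.

Thus no link is masked. In the isolation instance, $\gamma\le3$ at the sets and $\gamma\le2$ at all other tails, so every link is resolved.

*From sensors to covers.* Let $S$ be feasible. We find a cover with at most $2|S|/M$ red elements. If $|S|\ge M|R|$, the whole family will do. Otherwise, let $R'$ consist of the red elements with more than $M/2$ copies in $S$, so that $|R'|\le2|S|/M$.

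Each blue element has a copy $b$ such that neither $b$ nor its parents lie in $S$. Feasibility forces $\alpha(b)>\theta$. For detection, this is Theorem 2(a). For isolation, both parents have $\gamma=2$, so their links would have equivalent laws if $\alpha(b)\le1$.

Since $\alpha(b)>0$, a linking attaining $c(\{b\})$ has a path that starts at $b$ and continues to a set $a$. Suppose that $a$ contains a red element outside $R'$. This element has at least $n+1$ unobserved copies. At most $n$ of them lie on the linking, because each is followed by a different set. Replacing $b$ by an unused copy gives $c(\varnothing)\le c(\{b\})+\theta$, a contradiction. Hence the sets whose red elements all lie in $R'$ form a cover.

A $\sigma$-approximation for either sensor problem therefore yields a $4\sigma$-approximation for Red-Blue Set Cover. Since $N$ is polynomial in $n$, the cited hardness result, applied with $\varepsilon/2$, proves the theorem. ∎
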